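# Sharp Constants for Local Heritability Intervals in Sparse Regression with an Uncorrelated Group

Claude

*Autonomous unpublished manuscript*

**Summary.** Debiased confidence intervals for the variance explained by a group of covariates are widened to cover a remainder term. We determine how much widening is necessary, including the leading constant. The design is Gaussian, and the $m$ covariates in the group are independent of one another and of the rest. The sparsity $k$ satisfies $k\log p=o(n^{1/2})$, and it is at least a power of $m$ but $o(m^{1/2})$. Asymptotically, the shortest fixed-length interval is that of a normal estimator with bias $a\sigma^2k\log(m/k^2)/(2n)$. The constant $a$ is given by an obstacle problem in the complex plane and equals $4/\pi$ when $k=m^{1/2-o(1)}$. It is strictly larger than the Ingster–Donoho–Jin detection constant and strictly smaller than the value 2 associated with hard thresholding. For the same range of $k$ and $m$, we obtain the exact asymptotic minimax risks for the norm of a sparse normal mean and, under an energy bound, for its square.

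**Key words:** Honest confidence interval; Minimax constant; Obstacle problem; Quadratic functional; Super-efficiency.

## 1 Introduction

### 1.1 Motivation and Formulation

Consider the regression
$$y_i=X_{i\cdot}^\intercal\beta+\epsilon_i,\qquad i=1,\dots,n,$$
where $X_{i\cdot}\in\mathbb R^p$ has covariance $\Sigma$, the errors are $N(0,\sigma^2)$, and $\|\beta\|_0\le k$. The local heritability of a group $G$ of size $m$ is $Q=\beta_G^\intercal\Sigma_{G,G}\beta_G$.

Guo, Renaux, Bühlmann and Cai (2019) estimate $Q$ with an error made up of an asymptotically normal term and a remainder, which they bound by a multiple of $k\log p/n$. The normal term degenerates as $Q\to0$. They therefore add $\tau/n$ to its variance and recommend values of $\tau$ from simulations. For small $Q$, this addition determines the length of the interval.

We ask how much of the allowance would be needed by the best possible estimator. For fixed $0<\alpha<1/2$, define the shortest honest half-length
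$$\ell^*(q)=\inf\Big\{\ell:\ \text{some }\widehat Q\text{ satisfies }\inf_{\|\beta\|_0\le k,\ Q\le q}\mathrm{pr}(|\widehat Q-Q|\le\ell)\ge1-\alpha\Big\}.$$
The estimator in this definition may use $\Sigma$ and $\sigma$. A lower bound on $\ell^*$ therefore also applies when they are unknown.

### 1.2 Results and Contribution

Put $L=\log(m/k^2)$, and suppose that $L\to\infty$ and $(\log k)/L\to\gamma\in(0,\infty]$. If $k=m^\nu$ with $0<\nu<1/2$, then $\gamma=\nu/(1-2\nu)$. The case $k=m^{1/2-o(1)}$ corresponds to $\gamma=\infty$.

Suppose also that the design is Gaussian with an uncorrelated group, that $k\log p=o(n^{1/2})$, and that $nq/(kL)\to\infty$. Theorem 1 shows that $\ell^*(q)$ is asymptotic to the $1-\alpha$ quantile of
$$\left|N\!\left(\frac{a(\gamma)\sigma^2kL}{2n},\ \frac{4\sigma^2q}{n}\right)\right|.$$
This covers the super-efficient range, the regular range and the transition between them. The constant $a(\gamma)$ is defined in (1) below. We prove that $a(\infty)=4/\pi$ and that $a(\gamma)\to2$ as $\gamma\to0$. For finite $\gamma$ we give an exact variational description and bounds, but no closed form.

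One might expect the unavoidable bias to come only from signals that are too weak to detect. In fact $a(\gamma)$ strictly exceeds the detection constant for every $\gamma>0$. The lower bound constructs signals with nearly $k$ coefficients above the detection boundary that cannot be distinguished from signals with $o(k)$ non-zero coefficients and negligible heritability.

The lower bound holds for every parameter space containing this design, and so limits any improvement of the intervals of Guo et al. (2019). Attainment is proved only for an uncorrelated group.

### 1.3 Literature Comparison

The closest result is due to Collier, Comminges and Tsybakov (2017). They found the minimax rates for $\|\theta\|_2^2$ and $\|\theta\|_2$ in the sparse normal means model, using thresholding at about $(2L)^{1/2}$. Carpentier et al. (2018, 2020) extended these rates to regression. Verzelen and Gassiat (2018) and Cai and Guo (2020) studied the total explained variance. In the sparse range, the bounds in these papers match only up to constant factors. To our knowledge the constants were not known, even for normal means.

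Sharp constants are known for detection (Ingster, 1997; Donoho and Jin, 2004), including in regression (Ingster, Tsybakov and Verzelen, 2010; Arias-Castro, Candès and Plan, 2011). When all non-zero means share one value, Cai, Jin and Low (2007) estimate their proportion throughout the detectable region. Lemma 1 shows that this is impossible for general sparse vectors.

We use several established ideas. The duality between pairs of priors and approximation problems appears in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) combine it with complex analysis. Critical values for a normal estimator with bounded bias appear in Donoho (1994), and the normalised scores in Section 2 follow Ingster et al. (2010). Correcting an almost analytic function by a weighted $\bar\partial$ estimate is a standard device in complex analysis. The new step is to identify a single obstacle problem that governs both the priors and the estimator.

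## 2 Methodology for Estimating the Remainder

We first define the constant. For $z=x+\mathrm it\in\mathbb C$, let
$$V_\gamma(z)=\tfrac12\{t^2+\min(x^2-1,\gamma)\}.$$
Let $\mathcal U_\gamma$ be the class of subharmonic functions $u$ on $\mathbb C$ such that $u\le V_\gamma$ everywhere and $u\le0$ on $\mathbb R$. Set
$$a(\gamma)=\inf\{x^2:\ x\in\mathbb R,\ u(x)=0\text{ for some }u\in\mathcal U_\gamma\}.\tag{1}$$

Fix $\bar a>a(\gamma)$. Throughout, $Z$ denotes a standard normal variable. Choose a function $f:\mathbb R\to\mathbb R$ satisfying the convex constraints
$$Ef(Z)=0,\qquad mEf(Z)^2\le k^2,\qquad \sup_w|f(w)-w^2+1|\le k^{1/2},\tag{2}$$
$$-L^{1/2}\le\theta^2-Ef(\theta+Z)\le\bar aL+L^{1/2}\quad\text{for all }\theta\in\mathbb R.\tag{3}$$
The constraints in (2) control the variance contributed by the zero and the non-zero coefficients, and (3) controls the bias. The function $f$ does not depend on the data.

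Now suppose that $\Sigma_{G,G}=I$ and $\Sigma_{G,G^c}=0$. Put
$$\omega=\{n^{1/2}/(k\log p)\}^{1/4},\qquad n_1=\lceil n/\omega\rceil,\qquad n_2=n-n_1.$$
Compute an initial estimator $\widetilde\beta$ from the first $n_1$ observations. Obtain $\widehat\beta$ by setting to zero those coordinates in $G$ with $|\widetilde\beta_j|\le\omega(\log p/n_1)^{1/2}$. On the other $n_2$ observations, form
$$r=y-X\widehat\beta,\qquad \widehat\sigma^2=\|r\|_2^2/n_2,\qquad Y=X_G^\intercal r/\|r\|_2.$$
The estimator is
$$\widehat Q=\|\widehat\beta_G\|_2^2+\frac2{n_2}\widehat\beta_G^\intercal X_G^\intercal r+\frac{\widehat\sigma^2}{n_2}\Big\{\sum_{j\in G}f(Y_j)+\frac{\bar akL}2\Big\}.\tag{4}$$
The first two terms form the usual debiased estimator. The third estimates its remainder $\|\widehat\beta_G-\beta_G\|_2^2$ and centres the bias that is left.

**Remark 1.** The mean $Ef(\theta+Z)$ extends to an entire function of $\theta$. On the scale $\theta=L^{1/2}z$, the two variance constraints bound its log-modulus by about $LV_\gamma$. The bias constraint prevents exponential growth on the real axis. Definition (1) locates the first real point at which such a function need not be exponentially small.

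## 3 Theoretical Justification

Limits are taken as $n\to\infty$, with $\sigma>0$ fixed.

**Assumption 1.** The rows $X_{i\cdot}$ are independent $N(0,\Sigma)$ vectors, with $\Sigma_{G,G}=I$ and $\Sigma_{G,G^c}=0$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity. The errors are independent $N(0,\sigma^2)$ variables, independent of the design.

**Assumption 2.** (i) $L\to\infty$ and $(\log k)/L\to\gamma\in(0,\infty]$. (ii) $k\log p=o(n^{1/2})$.

We take $\widetilde\beta$ to be the scaled Lasso. Under these assumptions,
$$\|\widetilde\beta-\beta\|_2^2\le Ck\log p/n_1\tag{5}$$
with probability tending to one, uniformly over $\|\beta\|_0\le k$ (Sun and Zhang, 2012; Raskutti, Wainwright and Yu, 2010). No other property of $\widetilde\beta$ is used.

Write
$$b(a)=\frac{a\sigma^2kL}{2n},\qquad s(q)=2\sigma(q/n)^{1/2},$$
and let $c_\alpha(b,s)$ be the $1-\alpha$ quantile of $|b+sZ|$. This function is continuous in $(\alpha,b,s)$. It is positively homogeneous and non-decreasing in $(b,s)$, and it lies between $b+z_{1-\alpha}s$ and $b+z_{1-\alpha/2}s$, where $z_\cdot$ denotes a normal quantile.

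**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $nq/(kL)\to\infty$. Then*
$$\ell^*(q)=\{1+o(1)\}\,c_\alpha\big(b(a(\gamma)),\,s(q)\big).$$

The upper bound comes from the estimator (4), which does not use $\sigma$, $\Sigma_{G^c,G^c}$ or $q$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\bar a>a(\gamma)$. Then (2) and (3) are feasible for large $n$. For any feasible $f$, possibly on an enlarged probability space,*
$$\widehat Q-Q=s(Q)Z+B+o_P\{s(Q)+b(\bar a)\}$$
*uniformly over $\|\beta\|_0\le k$, where $B$ is independent of $Z$ and $|B|\le b(\bar a)$.*

To describe the constant, let
$$\rho(v)=\{(2+2v)^{1/2}-v^{1/2}\}^2\quad(0\le v\le1),\qquad \rho(v)=1\quad(v\ge1).$$
In the present scale, the Ingster–Donoho–Jin boundary for $k$ equal normal means is $\theta_j^2=\rho(2\gamma)L$.

**Theorem 3.** *The function $a$ is non-increasing, and*
$$a(\infty)=\lim_{\gamma\to\infty}a(\gamma)=\frac4\pi,\qquad \lim_{\gamma\to0}a(\gamma)=2.$$
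*For every $\gamma\in(0,\infty]$,*
$$\rho(2\gamma)<\max\{4/\pi,\rho(\gamma)\}\le a(\gamma)<2.$$

For example, let $m\asymp p\asymp n$ and $k\asymp n^{1/2}/\log^2n$. The smallest possible bias allowance is then asymptotic to $(8/\pi)\sigma^2k\log\log n/n$, while the usual bound on the remainder is of order $k\log n/n$.

## 4 Statistical Applications

### 4.1 Local heritability

Let $\widehat b=\bar a\widehat\sigma^2kL/(2n)$ and $\widehat s=2\widehat\sigma(\widehat Q_+/n)^{1/2}$.

**Corollary 1.** *Under the conditions of Theorem 2, for any fixed $\eta>0$, the interval $\widehat Q\pm(1+\eta)c_\alpha(\widehat b,\widehat s)$ has asymptotic coverage at least $1-\alpha$, uniformly over $\|\beta\|_0\le k$. Its half-length is $\{1+\eta+o_P(1)\}\,c_\alpha(b(\bar a),s(Q))$.*

### 4.2 The size of the variance enlargement

Intervals of random length cannot avoid the allowance either.

**Corollary 2.** *Under Assumptions 1 and 2, let an interval have asymptotic coverage at least $1-\alpha$, uniformly over $\|\beta\|_0\le k$. For each $a<a(\gamma)$, there are parameters with $\|\beta\|_0=o(k)$ and $Q=o(k/n)$ at which its length exceeds $2b(a)$ with probability at least $1-2\alpha-o(1)$.*

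Consider an interval with any centre and with half-length $(1+\eta)z_{1-\alpha/2}(\widehat V+\tau/n)^{1/2}$, the form used by Guo et al. (2019). Suppose that $\widehat V^{1/2}=o_P(kL/n)$ at these parameters, as is true of the efficient standard error $s(Q)$. Then honesty requires
$$\tau\ge\{1-o(1)\}\frac{a(\gamma)^2\sigma^4k^2L^2}{4(1+\eta)^2z_{1-\alpha/2}^2\,n}.$$
The parameters in Corollary 2 have only $o(k)$ non-zero entries, so the allowance cannot be adapted to the true sparsity.

### 4.3 Sparse normal means

**Corollary 3.** *Let $Y\sim N(\theta,I_m)$ and let Assumption 2(i) hold. Then*
$$\inf_{\widehat N}\sup_{\|\theta\|_0\le k}E(\widehat N-\|\theta\|_2)^2=\{1+o(1)\}\frac{a(\gamma)}4kL.$$
*If $2kL\le M=o(k^2L^2)$, then also*
$$\inf_{\widehat T}\sup_{\|\theta\|_0\le k,\ \|\theta\|_2^2\le M}E(\widehat T-\|\theta\|_2^2)^2=\{1+o(1)\}\frac{a(\gamma)^2}4k^2L^2.$$

For $\gamma=\infty$, the two risks are asymptotic to $\pi^{-1}k\log(m/k^2)$ and $4\pi^{-2}k^2\log^2(m/k^2)$.

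## Appendix: Proofs

Constants $C$ do not depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard normal density, and $\xi$ for an $N(0,I_m)$ vector. For the maximum principle, the Phragmén–Lindelöf principle, the three-lines theorem and upper envelopes of subharmonic functions, see Ransford (1995, §§2.3 and 3.4). The proof of Theorem 3 uses none of the other results.

### A.1 Proof of Theorem 1

The following lemma is proved in Section A.4.

**Lemma 1.** *Let Assumption 2(i) hold, and fix $0<x<a(\gamma)^{1/2}$ and $0<\varepsilon<1$. There are probability measures $\pi_0,\pi_1$ on $\mathbb R$ with $m\chi^2(\pi_1*\varphi,\pi_0*\varphi)\to0$ and the following property. If $\theta$ has $m$ or $m-1$ independent coordinates with law $\pi_\iota$, where $\iota\in\{0,1\}$, then*
$$\|\theta\|_0=\iota(1-\varepsilon)k+o_P(k),\qquad \|\theta\|^2=\iota\{1-\varepsilon+o_P(1)\}x^2kL+o_P(k).$$

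*Reduction to normal means.* Take $\sigma=1$, $\beta_{G^c}=0$ and $\beta_G=\beta^0+d$. Here $\beta^0$ is known, $d=\theta/n^{1/2}$ and $\|\theta\|^2\le3kL$. After $X_G\beta^0$ is subtracted from $y$, the vector $(y_i,X_{iG})$ has the first of the covariance matrices
$$\begin{pmatrix}1+\|d\|^2&d^\intercal\\ d&I\end{pmatrix},\qquad\begin{pmatrix}1&d^\intercal\\ d&I+dd^\intercal\end{pmatrix}.$$
The eigenvalues of both matrices tend to one, and their Frobenius distance is $2^{1/2}\|d\|^2$. The Kullback–Leibler divergence between the two samples is therefore $O(n\|d\|^4)=O(k^2L^2/n)=o(1)$.

Under the second covariance, $y\sim N(0,I_n)$ and $X_G$ equals $yd^\intercal$ plus an independent standard normal matrix. Replacing $yd^\intercal$ by $y\theta^\intercal/\|y\|$ costs a divergence of
$$\tfrac12\|d\|^2E(\|y\|-n^{1/2})^2\le\|d\|^2=o(1).$$
In the resulting model, $X_G^\intercal y/\|y\|=\theta+\xi$ is sufficient. Hence, uniformly in $\theta$, the data are within $o(1)$ in total variation of a randomisation of $\theta+\xi$.

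*Lower bound.* Let $\beta^0=\{(1-\varepsilon)q\}^{1/2}e_1$. Draw $\iota$ uniformly from $\{0,1\}$, draw $\theta_1\sim N(0,1/\varepsilon)$, and draw the other coordinates independently from $\pi_\iota$. With $b'=(1-\varepsilon)b(x^2)$, Lemma 1 gives
$$Q=(1-\varepsilon)q+(1-\varepsilon)^{1/2}s(q)\theta_1+2\iota b'+o_P(b').$$
Since $s(q)+b'=o(q)$ and $x^2<2$, the constraints $Q\le q$, $\|\beta\|_0\le k$ and $\|\theta\|^2\le3kL$ hold with probability tending to one.

By Lemma 1, we may treat the last $m-1$ coordinates of $\theta+\xi$ as independent of $\iota$, at a further cost of $o(1)$ in total variation. Given the data, $\iota$ is then uniform, and $\theta_1$ is independently normal with variance $1/(1+\varepsilon)$. Put $s'=s(q)\{(1-\varepsilon)/(1+\varepsilon)\}^{1/2}$. If $\ell$ is an honest half-length and $\ell'=\ell+\varepsilon b'$, it follows that
$$1-\alpha\le\sup_{c\in\mathbb R}\ \frac12\sum_\pm\mathrm{pr}(|s'Z\pm b'-c|\le\ell')+o(1).$$

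If $\ell'<b'$, the two events are disjoint and the right side is at most $1/2+o(1)$. This is impossible for large $n$, so $\ell'\ge b'$. The union and the intersection of the two intervals for $s'Z$ are then both intervals centred at $c$, and the supremum is attained at $c=0$. Thus $\ell'\ge c_{\alpha+o(1)}(b',s')$. Now let $\varepsilon\downarrow0$ and $x^2\uparrow a(\gamma)$, using the homogeneity and continuity of $c_\alpha$.

*Upper bound.* Let $\alpha'<\alpha$ and $\eta>0$. By Theorem 2 and the monotonicity of $c_{\alpha'}$, the half-length $(1+\eta)c_{\alpha'}(b(\bar a),s(q))$ is honest for large $n$. Let $\alpha'\uparrow\alpha$, $\eta\downarrow0$ and $\bar a\downarrow a(\gamma)$. ∎

### A.2 Proof of Theorem 2

Feasibility is proved in Section A.4.

**Lemma 2.** *Under Assumption 2(i), if $\bar a>a(\gamma)$, then (2) and (3) are feasible for large $n$.*

First let $Y=\theta+\xi$ with $\|\theta\|_0\le2k$. Let $D$ be the sum, over the support of $\theta$, of the quantities $\theta_j^2-Ef(Y_j)$ truncated to $[0,\bar aL]$. Then
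$$\sum_jf(Y_j)=\|\theta\|^2-D+2\theta^\intercal\xi+R,\qquad 0\le D\le\bar aL\|\theta\|_0,\qquad ER^2\le Ck^2L.\tag{6}$$
To see this, note that (3) gives $|ER|\le2kL^{1/2}$. By (2), the zero coordinates contribute at most $k^2$ to the variance of $R$, and each non-zero coordinate contributes at most $(2^{1/2}+k^{1/2})^2$.

Now condition on the first subsample, assume (5), and put $d=\beta_G-\widehat\beta_G$. At most $Ck/\omega^2$ zero coordinates survive the thresholding. Therefore
$$\|d\|_0\le\{1+o(1)\}k,\qquad \|\widehat\beta-\beta\|^2\le C\omega^3k\log p/n=o(1).$$
The residuals $r_i$ are independent centred normal variables with variance $\varsigma^2=\sigma^2+o(1)$, and $\mathrm{cov}(X_{iG},r_i)=d$. Consequently
$$Y\mid r\sim N(\theta,\ I-dd^\intercal/\varsigma^2),\qquad \theta=\|r\|d/\varsigma^2.$$
This covariance differs from $I$ by $o(1)$ in a single direction. We can therefore couple so that $Y=\theta+\xi$ with probability tending to one, where $\xi$ is independent of $r$ and of the first subsample.

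Put $c=\widehat\sigma/n_2^{1/2}$ and $\kappa=\widehat\sigma^2/\varsigma^2=1+O_P(n^{-1/2})$. Then $X_G^\intercal r/n_2=cY$ and $c\theta=\kappa d$. Substituting (6) into (4) gives
$$\widehat Q=\|\widehat\beta_G+\kappa d\|^2+2c(\widehat\beta_G+\kappa d)^\intercal\xi+c^2(\bar akL/2-D+R).$$
The vector $\widehat\beta_G+\kappa d$ is independent of $\xi$ and lies within $o_P(n^{-1/2})$ of $\beta_G$. Also $nc^2\to\sigma^2$ in probability. The first two terms thus equal $Q+s(Q)Z+o_P\{s(Q)+1/n\}$, where $Z$ is the component of $\xi$ along $\beta_G$, or along $e_1$ if $\beta_G=0$.

Let $B$ be $c^2(\bar akL/2-D)$ truncated to $[-b(\bar a),b(\bar a)]$. It is independent of $\xi$. Both the truncation error and $c^2R$ are $o_P\{b(\bar a)\}$. ∎

### A.3 Proof of Theorem 3

Monotonicity holds because $\mathcal U_\gamma$ increases with $\gamma$.

*The case $\gamma=\infty$.* Write $\zeta=\zeta_1+\mathrm i\zeta_2$. The map $z=2\pi^{-1/2}\cos\zeta$ takes the strip $0<\zeta_1<\pi/4$ conformally onto
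$$\Omega=\{x>0,\ x^2-t^2>2/\pi\}\setminus[2\pi^{-1/2},\infty).$$
On $\Omega$ define the harmonic function
$$u_\infty(z)=\pi^{-1}\mathrm{Re}(\sin2\zeta-2\zeta)=\pi^{-1}(\sin2\zeta_1\cosh2\zeta_2-2\zeta_1).$$
Extend it evenly to $-\Omega$. Set it equal to zero on the two slits, and to $V_\infty=(|z|^2-1)/2$ elsewhere.

On $\Omega$ we have $|z|^2/2=\pi^{-1}(\cos2\zeta_1+\cosh2\zeta_2)$. With $\vartheta=\pi/2-2\zeta_1\in(0,\pi/2)$, this gives
$$\pi(V_\infty-u_\infty)=(1-\cos\vartheta)\cosh2\zeta_2+\sin\vartheta-\vartheta\ge1-\cos\vartheta+\sin\vartheta-\vartheta\ge0.$$
The last inequality holds because the expression vanishes at zero and has derivative $\sin\vartheta+\cos\vartheta-1\ge0$.

The difference $V_\infty-u_\infty$ vanishes to second order at $\vartheta=0$, so $u_\infty$ is $C^1$ across the hyperbola. On the slit, $\partial u_\infty/\partial\zeta_1=2(\cosh2\zeta_2-1)/\pi\ge0$, so the slit carries a non-negative part of $\Delta u_\infty$. On $\Omega$ we have $|\nabla u_\infty|=|4/\pi-z^2|^{1/2}$, so $u_\infty$ is locally Lipschitz and the tip carries no mass. Hence $u_\infty$ is subharmonic. On $\mathbb R$ it is negative for $x^2<4/\pi$ and zero otherwise. In particular, $u_\infty\in\mathcal U_\infty$.

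We next show that
$$u\le u_\infty\quad\text{for every }u\in\mathcal U_\infty.\tag{7}$$
By symmetry, only $\Omega$ needs attention. There $u-u_\infty$ is subharmonic, is at most $C(1+|z|^2)$, and is non-positive on the boundary. The upper and lower halves of $\Omega$ each lie in a sector of angle $\pi/4$, for which the critical order of growth is four. By the Phragmén–Lindelöf principle, a positive supremum of $u-u_\infty$ would be attained on $\Omega\cap\mathbb R$. The maximum principle would then make $u-u_\infty$ a positive constant on $\Omega$, contrary to its boundary values. This proves (7), and so $a(\infty)=4/\pi$.

*The limit $\gamma\to\infty$.* Fix $\mu>1$, and put $u_1(z)=\mu u_\infty(z/\mu^2)$ and $\delta=(1-\mu^{-3})/4$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For large $R_0$, consider
$$u_2(z)=\chi_0(\log|z|/\log R_0)\,u_1(z)+\delta t^2.$$
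For $|z|\ge1$ we have $|u_1|\le C|z|^2$ and $|\nabla u_1|\le C|z|$. The product rule gives $\Delta u_2\ge2\delta-C/\log R_0\ge0$.

Since $u_1\le|z|^2/(2\mu^3)-\mu/2$, we have $u_2\le V_\infty$ for $|z|\le R_0$. For $|z|\ge R_0$ we have $u_2\le(1/2-\delta)|z|^2\le V_\infty$. Moreover $u_2\le0$ on $\mathbb R$, and $u_2-\delta t^2$ is bounded. Thus $u_2\in\mathcal U_\gamma$ for some finite $\gamma$, and it vanishes at $2\mu^2\pi^{-1/2}$. Let $\mu\downarrow1$.

*The lower bound for $\gamma<1$.* Let $w=(2+2\gamma)^{1/2}$ and $u\in\mathcal U_\gamma$. The subharmonic function $u+\mathrm{Re}(z^2)/2$ is bounded above on vertical strips. It is at most $\gamma/2$ on the line $x=w/2$, and at most $(\gamma+w^2)/2$ on the line $x=w$. The three-lines theorem yields
$$u(x)\le\{\gamma-(w-x)^2\}/2,\qquad w/2\le x\le w.$$
Also $u(x)<0$ for $|x|<1$, and $w/2<1$. By symmetry, $u(x)<0$ whenever $|x|<w-\gamma^{1/2}$, so $a(\gamma)\ge\rho(\gamma)$. The strict comparison with $\rho(2\gamma)$ follows because $\rho$ is strictly decreasing on $[0,1]$ and $4/\pi>1$.

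*The bound $a(\gamma)<2$.* Let $W_0(z)=\{t^2-\min(x,0)^2\}/2$, so that $\Delta W_0=1\{x>0\}$. For $v\ge0$ and $w=(2+2v)^{1/2}$,
$$W_0(z-w)+v/2\le V_v(z),\tag{8}$$
because $x^2+(w-x)_+^2\ge w^2/2$.

Let $h$ be a bounded smooth function that equals
$$-\mathrm{Re}\,\frac{z-1/2}{1+(z-1/2)^2}$$
outside the discs of radius $1/4$ about $1/2\pm\mathrm i$. For small $\kappa>0$, the function $W_0+\kappa h$ is subharmonic. On the real axis, $h(x)\le h(0)$ for $x\ge0$ and $h'(0)<0$. The maximum of $W_0+\kappa h$ over $\mathbb R$ is therefore attained at some $-x_1<0$. Subtract this maximum to obtain $W_1$. Then $W_1\le W_0+C_1$ for some $C_1>0$, $W_1\le0$ on $\mathbb R$, and $W_1(-x_1)=0$.

Apply (8) with $v=2C_1\lambda^2$. For small $\lambda>0$, the function $\lambda^2W_1\{(z-w)/\lambda\}$ belongs to $\mathcal U_\gamma$ and vanishes at
$$(2+4C_1\lambda^2)^{1/2}-\lambda x_1<2^{1/2}.$$
Finally, $\rho(\gamma)\le a(\gamma)<2$ gives the limit as $\gamma\to0$. ∎

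### A.4 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The upper semicontinuous regularisation of $\sup\{u:u\in\mathcal U_\gamma\}$ is subharmonic. By (7), it is bounded by the continuous function $\min(V_\gamma,u_\infty)$, so it belongs to $\mathcal U_\gamma$. Since $x^2<a(\gamma)$, it follows that
$$\sup_{u\in\mathcal U_\gamma}u(x)<0.\tag{9}$$

Let $\pi_*$ have density proportional to $(1+\theta^2)^{-2}$, and put $\psi=\pi_**\varphi$. Then $\pi_*$ has a finite second moment and $\psi(w)\ge C^{-1}(1+w^2)^{-2}$. Define
$$\Lambda=m\varphi+k\psi/L,\qquad D_\theta=\tfrac12\{\varphi(\cdot-\theta)+\varphi(\cdot+\theta)\}-\varphi,\qquad \theta_0=xL^{1/2}.$$
Let $\mathcal K$ be the symmetric convex set of finite sums $\sum_jc_jD_{\theta_j}$ with real $c_j,\theta_j$ and $\sum_j|c_j|(1+\theta_j^2)\le1/L$. We claim that, for large $n$, some $K\in\mathcal K$ satisfies
$$k^2\int(D_{\theta_0}-K)^2/\Lambda\le L^{-2}.\tag{10}$$

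Suppose that this fails along a subsequence. Separation in the Hilbert space $L^2(dw/\Lambda)$ gives a function $g$ with $\int g^2\Lambda\le k^2$ such that $F(\theta)=\int gD_\theta$ satisfies
$$F(\theta_0)\ge\frac1L+\frac1L\sup_{\theta\in\mathbb R}\frac{|F(\theta)|}{1+\theta^2}.\tag{11}$$
The function $F$ is entire and even, and $F(0)=0$. We have $\int g^2\varphi\le e^{-L}$ and $\int g^2\psi\le kL$. For complex $\theta$,
$$|\varphi(w-\theta)|=e^{(\mathrm{Im}\,\theta)^2/2}\varphi(w-\mathrm{Re}\,\theta).$$
Two applications of the Cauchy–Schwarz inequality therefore give
$$|F(\theta)|\le2e^{(|\theta|^2-L)/2},\qquad |F(\theta)|\le C(kL)^{1/2}(1+|\theta|^2)e^{(\mathrm{Im}\,\theta)^2/2}.$$

Consider the entire function $H(\theta)=F(\theta)/\{\theta^2F(\theta_0)\}$, and write $\gamma_n=(\log k)/L$. We use (11) and the last display for $|\theta|\ge1$, and the maximum principle for $|\theta|\le1$. For a constant $C_2$, they give
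$$|H(L^{1/2}z)|\le C_2L^{3/2}e^{LV_{\gamma_n}(z)}\ \text{ on }\mathbb C,\qquad |H|\le C_2L^{3/2}\ \text{ on }\mathbb R.$$
Hence
$$u(z)=L^{-1}\log\frac{|H(L^{1/2}z)|}{C_2L^{3/2}}-\frac{(\gamma_n-\gamma)_+}2$$
belongs to $\mathcal U_\gamma$, where the last term is zero if $\gamma=\infty$. Since $H(\theta_0)=1/(x^2L)$, we obtain $u(x)\to0$. This contradicts (9) and proves (10).

Take $K=\sum_jc_jD_{\theta_j}$ as in (10). Put $\bar\delta_\theta=(\delta_\theta+\delta_{-\theta})/2$ and $\nu_\pm=\sum_j(c_j)_\pm\bar\delta_{\theta_j}$. Define
$$\pi_1=\frac km\{(1-\varepsilon)(\bar\delta_{\theta_0}+\nu_-)+\pi_*/L\}+w_1\delta_0,$$
$$\pi_0=\frac km\{(1-\varepsilon)\nu_++\pi_*/L\}+w_0\delta_0,$$
where $w_0,w_1\to1$ make the total masses equal to one. The two mixture densities differ by $(1-\varepsilon)(k/m)(D_{\theta_0}-K)$, and $\pi_0*\varphi\ge\Lambda/(2m)$. Thus (10) gives $m\chi^2\le2L^{-2}$.

The components $\nu_\pm$ and $\pi_*/L$ contribute $O(k/L)$ in expectation to both $\|\theta\|_0$ and $\|\theta\|^2$. Under $\pi_1$, the number of draws from $\bar\delta_{\theta_0}$ is binomial with mean $\{1-\varepsilon+o(1)\}k\to\infty$. The two stated expansions follow. ∎

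**Proof of Lemma 2.** We use the following result of Hörmander (1990, Theorem 4.4.2). If $\Psi$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-\Psi}<\infty$, then the equation $\bar\partial v=h$ has a solution with
$$\int|v|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|h|^2e^{-\Psi}.\tag{12}$$
Integrals over $\mathbb C$ are with respect to area.

*The weight.* By Theorem 3, there is a finite $\gamma_0\in(0,\gamma]$ with $a(\gamma_0)<\bar a$. Choose $u\in\mathcal U_{\gamma_0}$ and $0<x_*<\bar a^{1/2}$ with $u(x_*)=0$. Then $x_*^2\ge4/\pi>1$.

We may assume that $u(z)\ge0$ whenever $|x|\ge x_*$. To see this, first replace $u$ by the maximum of its four reflections in the axes. Then replace it by
$$\bar u(x+\mathrm it)=\max\{u(x'+\mathrm it'):|x'|\le|x|,\ |t'|\le|t|\}.$$
This function is upper semicontinuous and satisfies both constraints defining $\mathcal U_{\gamma_0}$. For $z$ in the closed first quadrant, choose a maximiser $z'$ in that quadrant. Then $\bar u(z+\zeta)\ge u(z'+\zeta)$ for small $\zeta$, with equality at $\zeta=0$. Hence $\bar u$ has the local sub-mean property and is subharmonic.

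The three-lines theorem gives $u\le\gamma_0^{1/2}|t|$ for $|t|\le\gamma_0^{1/2}$. Together with $u\le(t^2+\gamma_0)/2$, this implies
$$u\le(\mu^2t^2+\gamma_0/\mu^2)/2\quad\text{on }\mathbb C,\ \text{for every }\mu\ge1.$$
Choose $\mu>1$ with $x_0=\mu^2x_*<\bar a^{1/2}$. Put $\delta=(1-1/\mu)/4$ and $U(z)=\mu u(z/\mu^2)+\delta t^2$. Then $\Delta U\ge2\delta$, and
$$U\le(|z|^2-\mu)/2,\qquad U\le(1/2-\delta)t^2+\gamma_0/(2\mu),\tag{13}$$
$$U\le C|t|\ \text{ for }|t|\le1,\qquad U\ge\delta t^2\ \text{ for }|x|\ge x_0.\tag{14}$$

*An entire approximation.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero for $|x|\le x_0$ and one for $|x|\ge\bar a^{1/2}$. Put $g(x)=x^2\chi(x)$ and
$$P(z)=\sum_{j=0}^4g^{(j)}(x)(\mathrm it)^j/j!.$$
Then $P=0$ for $|x|\le x_0$ and $P=z^2$ for $|x|\ge\bar a^{1/2}$. The function $\bar\partial P=g^{(5)}(x)t^4/48$ is supported in the two strips between these regions.

For large $L$, the function $\Psi=2LU-2\log(1+|z|^2)$ is subharmonic. By (12) and (14), there is a solution of $\bar\partial v=\bar\partial P$ with
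$$\int|v|^2e^{-2LU}\le C\int_{\mathbb R}t^8(1+t^4)e^{-2L\delta t^2}dt\le CL^{-4}.\tag{15}$$
The function $\Phi=P-v$ is entire, so $v$ is smooth. Let $\mathbb D$ be the disc of radius $1/L$ about $z$. The Cauchy–Pompeiu formula, averaged over radii, gives
$$|v(z)|\le CL\|v\|_{L^2(\mathbb D)}+\frac CL\sup_{\mathbb D}|\bar\partial P|\le\frac CL\Big\{\exp\big(L\sup_{\mathbb D}U\big)+1+t^4\Big\}.$$
By (13), (14) and the bound $|P-z^2|\le C(1+t^4)$, it follows that
$$\sup_{\mathbb R}|\Phi-g|\le C/L,\qquad |\Phi(z)-z^2|\le C\exp\Big\{\frac{L\gamma_0}{2\mu}+\frac{L(1-\delta)t^2}2\Big\}.\tag{16}$$
The first bound in (13), together with (15) and the support of $P$, also gives
$$\int|\Phi|^2e^{-L|z|^2}\le C(e^{-\mu L}+e^{-x_0^2L}).\tag{17}$$

*The function $f$.* Set
$$F(\theta)=L\{\Phi(\theta/L^{1/2})-\Phi(0)\},\qquad f_0(w)=EF(w+\mathrm iZ),\qquad f=\mathrm{Re}\,f_0.$$
By (16), the expectation exists and
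$$|f_0(w)-w^2+1|\le CLe^{L\gamma_0/(2\mu)}=o(k^{1/2}),$$
because $\log k\ge\{\gamma_0-o(1)\}L$ and $\mu>1$.

Let $Z'$ be an independent copy of $Z$. The law of $Z'+\mathrm iZ$ is rotation invariant. The mean value property therefore gives $Ef_0(\theta+Z')=F(\theta)$ for real $\theta$, with absolute convergence guaranteed by (16). In particular $Ef(Z)=0$, and
$$|Ef(\theta+Z)-\theta^2\chi(\theta/L^{1/2})|\le C.$$
This implies (3) for large $n$.

The same identity shows that the coefficients of $f_0$ in the monic Hermite basis are the Taylor coefficients $c_j$ of $F$. By the orthogonality of monomials under the weight $e^{-L|z|^2}$, and by (17),
$$Ef(Z)^2\le\sum_{j\ge1}j!\,|c_j|^2\le\frac{L^3}\pi\int|\Phi|^2e^{-L|z|^2}=o(e^{-L}),$$
since $\mu>1$ and $x_0>1$. As $e^{-L}=k^2/m$, this completes the verification of (2). ∎

### A.5 Proofs of Corollaries 1, 2 and 3

For Corollary 1, write $s=s(Q)$ and $b=b(\bar a)$. Theorem 2 gives
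$$|\widehat Q_+^{1/2}-Q^{1/2}|\le|\widehat Q-Q|^{1/2}=O_P\{(s+b)^{1/2}\}.$$
Since $nb\to\infty$ and $\widehat\sigma\to\sigma$ in probability, $|\widehat s-s|+|\widehat b-b|=o_P(s+b)$. Hence $c_\alpha(\widehat b,\widehat s)/c_\alpha(b,s)\to1$ in probability. Coverage follows from Theorem 2, because the factor $1+\eta$ absorbs the $o_P$ terms.

For Corollary 2, take $\sigma=1$ and choose $x,\varepsilon$ in Lemma 1 with $(1-\varepsilon)x^2>a$. Use the reduction in Section A.1 with $\beta^0=0$ and $\theta\sim\pi_\iota^{\otimes m}$. The two laws of the data are within $o(1)$ in total variation.

Under $\iota=1$, the upper endpoint of the interval exceeds $\{1-\varepsilon-o(1)\}x^2kL/n$ with probability at least $1-\alpha-o(1)$. The same therefore holds under $\iota=0$. Under $\iota=0$, the lower endpoint is at most $k/n$ with probability at least $1-\alpha-o(1)$. The claimed probability bound thus holds on average over $\pi_0^{\otimes m}$. This prior concentrates on parameters with $\|\beta\|_0=o(k)$ and $Q=o(k/n)$, so the bound holds at one of them.

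For the lower bounds in Corollary 3, condition the priors of Lemma 1 on events of probability tending to one, so that they are supported in the parameter space. The laws of $Y$ remain within $o(1)$ in total variation. The two functionals are separated by $\{1-o(1)\}\{(1-\varepsilon)x^2kL\}^{1/2}$ and by its square. A separation $\Delta_0$ gives a Bayes risk of at least $\{1-o(1)\}\Delta_0^2/4$. Let $\varepsilon\downarrow0$ and $x^2\uparrow a(\gamma)$.

For the upper bounds, put $T=\sum_jf(Y_j)$ and $\Delta_1=\bar akL$. By (6), $T=\|\theta\|^2-D+W$, with $0\le D\le\Delta_1$ and $EW^2\le8\|\theta\|^2+Ck^2L$. The estimator $T+\Delta_1/2$ therefore has risk at most $\{1+o(1)\}\Delta_1^2/4$ when $\|\theta\|^2\le M$.

For the norm, use $T_+^{1/2}+\Delta_1^{1/2}/2$. The number $N_0=(\|\theta\|^2-D)_+^{1/2}$ satisfies $0\le\|\theta\|-N_0\le\Delta_1^{1/2}$. The quantity $E(T_+^{1/2}-N_0)^2$ is at most $E|W|$ if $\|\theta\|^2\le2\Delta_1$, and at most $2EW^2/\|\theta\|^2$ otherwise. Both bounds are $o(kL)$, so the risk is at most $\{1+o(1)\}\Delta_1/4$. Let $\bar a\downarrow a(\gamma)$. ∎
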